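\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tg}{\widetilde{\gamma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PS}{S}
\DeclareMathOperator{\cut}{cut}

\title{All-Order Corrections to Classical Matrix Ensemble Moments, Non-Crossing Annular Permutations,\\ and Cuts of Ribbon Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every correction term in the $1/N$ expansion of the GOE, GUE, LOE, and LUE spectral moments is a sum over explicit classes of non-crossing annular pairings or permutations, and likewise for joint cumulants of traces. This extends bijections of Rahman, Munoz George, and Mingo from the orders $1/N$ and $1/N^2$ to all orders. For the $1/N^k$ correction to a moment, the annulus is obtained by $k-1$ cuts. Among all rearrangements that keep the permutation and make it non-crossing on any number of circles, this number is optimal in the worst case for the GOE and for the permutation models of the LOE and LUE. For the GUE, the worst case is $k-(1+o(1))k/\log_2k$ cuts as $k\to\infty$ through even values.
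\end{abstract}

\section{Introduction}

The method of moments turns questions about the spectrum of a large random matrix into counting problems. Wigner \cite{Wig} obtained the semicircle law in this way, by identifying the limits of the even normalised moments $\frac1N\E\Tr H^n$ as Catalan numbers, which count non-crossing pairings on a disk. For the Gaussian and Laguerre ensembles the correspondence is exact at finite $N$. Each normalised moment is a polynomial in $1/N$, and the coefficient of $1/N^k$ is a sum over ribbon graphs of Euler genus $k$; see \cite{HZ,MS,Red}.

Free probability is built on planar diagrams, so it is natural to ask for planar descriptions of these corrections. Mingo \cite{Min} expressed the $1/N$ correction for the GOE through the non-crossing annular pairings of \cite{MN}, and Mingo and V\'azquez-Becerra \cite{MVB} treated the LOE. Recent extensions to non-Gaussian entries \cite{GVM,MGT} concern the same order. Rahman, Munoz George, and Mingo \cite{RMM} went one order further. They identified the ribbon graphs on the real projective plane, torus, and Klein bottle with classes of non-crossing annular pairings, and gave topological arguments for a version with permutations. In their construction the pairing stays the same, while the circle carrying its labels is cut and reglued. They asked what becomes of this picture when further tori are attached.

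There are other ways of reducing the genus of a ribbon graph. Walsh and Lehman \cite{WL} encoded orientable maps by words built on a canonical spanning tree. Chapuy \cite{Cha} and Chapuy, F\'eray, and Fusy \cite{CFF} related orientable one-face maps to decorated plane trees, and Bernardi and Chapuy \cite{BC} treated non-orientable one-face maps with vertex degrees one and three. Jekel \cite{Jek} proved Parraud's GUE expansion \cite{Par} by removing crossings from pairings. Borot, Giacchetto, and Merkens \cite{BGM} decomposed orientable maps recursively into pairs of pants. To our knowledge, neither the annular description beyond order $1/N^2$ nor the number of cuts that it requires has been determined.

This paper addresses both questions. In Section \ref{s2}, we partition the connected ribbon graphs of Euler genus $k$ on $r$ polygons, for $k+r\ge2$, into classes of non-crossing annular permutations. Each class lives on an annulus obtained by $k+r-2$ cuts. As in \cite{RMM}, a class is specified by prescribing some strings and forbidding others. The orientable case is Theorem \ref{thm1} and the non-orientable case is Theorem \ref{thm2}. Thus two circles suffice in every genus, and each additional torus is accounted for by two more cuts. The proofs apply to pairings and permutations alike.

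A single cut suffices for the torus, so one might expect that $g$ cuts suffice in genus $g$ once $g+1$ circles are allowed. In Section \ref{s3}, which concerns the moments ($r=1$), we show that this is false. We allow any number of circles and count an arbitrary transposition as a cut. For the GOE and the permutation models of the LOE and LUE, $k-1$ cuts are still necessary in the worst case (Theorem \ref{thm3}). For the GUE, where $k=2g$, the worst case is
\begin{equation}\label{eq:intro}
k-\frac{k}{\log_2k}+\mathrm O\!\left(\frac{k(\log\log k)^2}{(\log k)^2}\right)
\end{equation}
cuts (Theorem \ref{thm4}). The rest of this introduction fixes notation and describes the cutting operation.

\subsection{Matrix Cumulants and Ribbon Graphs}\label{s1.1}

\begin{definition}[GOE, GUE, LOE, and LUE]
A GUE matrix is a centred Gaussian Hermitian $N\times N$ matrix $H$ with $\E[H_{ij}H_{kl}]=\delta_{il}\delta_{jk}/N$. A GOE matrix is a centred Gaussian real symmetric matrix with $\E[H_{ij}H_{kl}]=(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})/N$. An LUE (LOE) matrix is $W=G^\dagger G/N$, where $G$ is a $cN\times N$ matrix of independent standard complex (real) Gaussian variables.
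\end{definition}

We write $\PS_A$ for the permutations of a finite set $A$, multiplied from right to left. For $\pi\in\PS_A$, let $\#(\pi)$ be its number of cycles. Then $|\pi|:=|A|-\#(\pi)$ is the least number of transpositions with product $\pi$. A \emph{pairing} is a fixed-point free involution. We write $\pi\vee\gamma=1_A$ when $\langle\pi,\gamma\rangle$ is transitive, and we put
\[
\chi(\pi,\gamma):=\#(\pi)+\#(\pi^{-1}\gamma)+\#(\gamma)-|A|.
\]

Let $[n]=\{1,\ldots,n\}$ and $1_n=(1,\ldots,n)$, and let $\tau_0(a)=-a$ on $\pm[n]=[n]\cup-[n]$. A permutation $\pi$ of $\pm[n]$ is \emph{symmetric} if $\pi\tau_0$ is a pairing. Each $\gamma\in\PS_n$ has a symmetric double $\tg$, given by $\tg(a)=\gamma(a)$ and $\tg(-a)=-\gamma^{-1}(a)$ for $a\in[n]$.

\begin{definition}[Ribbon graphs]
For $\gamma\in\PS_n$, the sets of connected orientable ribbon graphs of genus $g$ and connected non-orientable ribbon graphs of Euler genus $k$ are
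\begin{align*}
\widehat a_g(\gamma)&:=\{\pi\in\PS_n\mid \pi\vee\gamma=1_{[n]},\ \chi(\pi,\gamma)=2-2g\},\\
\widehat b_k(\gamma)&:=\{\pi\in\PS_{\pm[n]}\text{ symmetric}\mid \pi\vee\tg=1_{\pm[n]},\ \chi(\pi,\tg)=4-2k\}.
\end{align*}
We write $a_g(\gamma)$ and $b_k(\gamma)$ for the pairings in these sets.
\end{definition}

The cycles of $\gamma$ are the polygons being glued, and general $\pi$ are also called hypermaps. In \cite{RMM}, an element of $b_k(1_n)$ is recorded by $\tau_1=\pi\tau_0$, so our notation absorbs the map $\tau_1\mapsto\tau_1\tau_0$ used there. The following is the standard consequence of Wick's formula; see \cite{MN,MS,Red}.

\begin{proposition}[Genus expansions]\label{prop1}
Let $\gamma\in\PS_n$ have $r$ cycles, of lengths $n_1,\ldots,n_r$. For $X$ in one of the four ensembles, the classical joint cumulant of $\Tr X^{n_1},\ldots,\Tr X^{n_r}$ is $\sum_{k\ge0}N^{2-r-k}\kappa_k(\gamma)$, where
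\begin{align*}
\kappa_k^{\rm GUE}(\gamma)&=|a_{k/2}(\gamma)|,&
\kappa_k^{\rm GOE}(\gamma)&=2^{r-1}\kappa_k^{\rm GUE}(\gamma)+|b_k(\gamma)|,\\
\kappa_k^{\rm LUE}(\gamma)&=\sum_{\pi\in\widehat a_{k/2}(\gamma)}c^{\#(\pi)},&
\kappa_k^{\rm LOE}(\gamma)&=2^{r-1}\kappa_k^{\rm LUE}(\gamma)+\sum_{\pi\in\widehat b_k(\gamma)}c^{\#(\pi)/2}.
\end{align*}
Here $a_{k/2}(\gamma)$ and $\widehat a_{k/2}(\gamma)$ are empty for odd $k$.
\end{proposition}

In particular, $\kappa_k(1_n)$ is the coefficient of $1/N^k$ in $\frac1N\E\Tr X^n$.

We will work with the graph whose faces are the polygons. For $\pi,\gamma\in\PS_A$, put $\phi=\gamma\pi^{-1}$. Let $\Gamma(\pi,\gamma)$ be the oriented bipartite ribbon graph with edge set $A$ whose white vertices are the cycles of $\pi$ and whose black vertices are the cycles of $\phi$. These cycles give the cyclic orders at the vertices. Label the white corner between the edges $x$ and $\pi(x)$ by $x$. The next white corner along the same face is $\phi\pi(x)=\gamma(x)$. Hence the faces are the cycles of $\gamma$, the Euler characteristic is $\chi(\pi,\gamma)$, and
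\begin{equation}\label{eq:sides}
\text{the two sides of the edge $a$ lie on the faces containing $\pi^{-1}(a)$ and $a$.}
\end{equation}

Graphs may have loops and multiple edges, and subgraphs inherit the cyclic orders. An oriented ribbon graph is \emph{planar} if all its components have genus zero. The \emph{cycle space} of a graph is the $\mathbb F_2$-space of edge sets with all degrees even. Its dimension $\beta$ is the \emph{cycle rank}. We use three standard facts about oriented ribbon graphs \cite{MT}, in which an isolated vertex has one face.
\begin{itemize}
\item[(F1)] A connected graph of genus $g$ with $V$ vertices, $E$ edges, and $F$ faces has $\beta=E-V+1=2g+F-1$. If $\beta\le1$, it is therefore planar with $\beta+1$ faces.
\item[(F2)] Deleting an edge between two different faces merges them. Deleting an edge with the same face on both sides splits that face in two.
\item[(F3)] A connected planar graph stays connected after deleting a set of edges if and only if the dual edges form a forest.
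\end{itemize}

\subsection{Non-Crossing Annular Permutations and Cuts}\label{s1.2}

\begin{definition}[Non-crossing property]
For $\gamma\in\PS_A$, let $\NC(\gamma)$ be the set of $\pi\in\PS_A$ with $\pi\vee\gamma=1_A$ and $\chi(\pi,\gamma)=2$. Equivalently, $\Gamma(\pi,\gamma)$ is connected and planar. The cycles of $\gamma$ are called \emph{circles}, and $\pi$ is \emph{annular} if there are two of them. For symmetric $\gamma$, let $\NC^\delta(\gamma)$ be the set of symmetric elements of $\NC(\gamma)$.
\end{definition}

The toroidal construction of \cite{RMM} replaces $1_n$ by $1_n(u-1,v)$, where $(u,v)$ is a pair of $\pi$. Its effect is to make $u$ the successor of $v$. We need to perform several such operations at once.

\begin{definition}[Cut systems]\label{def:cut}
A \emph{link} is an ordered pair $v\to u$ of elements of $A$, with \emph{tail} $v$ and \emph{head} $u$. A set $S$ of links is a \emph{cut system} for $\gamma\in\PS_A$ if its heads are distinct, its tails are distinct, and it contains no non-empty cyclic sequence of links $v_i\to u_i$ with $\gamma(v_i)=u_{i+1}$ for all $i$.

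Define $\gamma_S(v)=u$ for each link $v\to u$ of $S$. If $x$ is not a tail, start with $y=\gamma(x)$ and, as long as $y$ is the head of a link $v\to y$ of $S$, replace $y$ by $\gamma(v)$. The final value of $y$ is $\gamma_S(x)$.
\end{definition}

We write $S\subseteq\pi$ if $\pi(v)=u$ for every link $v\to u$ of $S$. Every cut system is contained in some permutation, so the next lemma shows in particular that $\gamma_S$ is a well-defined permutation.

\begin{lemma}[Cutting is edge deletion]\label{lem:cut}
Let $\pi,\gamma\in\PS_A$, $\phi=\gamma\pi^{-1}$, and $\Gamma=\Gamma(\pi,\gamma)$. Let $U\subseteq A$ and $S=\{\pi^{-1}(u)\to u\mid u\in U\}$. Then $S$ is a cut system if and only if $U$ contains no cycle of $\phi$, which holds whenever $\Gamma-U$ is connected. In that case:
\begin{enumerate}
\item $\gamma_S\pi^{-1}$ is obtained from $\phi$ by removing the elements of $U$ from their cycles and making them fixed points;
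\item $|\gamma_S\gamma^{-1}|=|S|$, and removing one link from $S$ changes $\gamma_S$ by a transposition;
\item $\Gamma(\pi,\gamma_S)$ is $\Gamma-U$ with pendant edges added, so these graphs have the same components, faces, genus, and cycle rank.
\end{enumerate}
\end{lemma}

\begin{proof}
For a link $v\to u$ of $S$ we have $\gamma(v)=\phi(u)$, so the forbidden cyclic sequences are the cycles of $\phi$ contained in $U$. Such a cycle would be an isolated black vertex of $\Gamma-U$. By Definition \ref{def:cut}, $\gamma_S\pi^{-1}$ fixes each element of $U$ and sends $a\notin U$ to the first of $\phi(a),\phi^2(a),\ldots$ that is not in $U$. This proves (1), and (3) is a restatement of it. Each removal in (1) is multiplication by a transposition and creates one more cycle, which proves (2).
\end{proof}

A ribbon graph can usually be cut in many ways. We select one using the following form of the greedy algorithm for binary matroids. We abbreviate $(U\setminus\{u\})\cup\{e\}$ to $U-u+e$.

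\begin{lemma}[First transversal]\label{lem:ech}
Let $\mathcal E$ be a finite totally ordered set, and let $\cZ$ be a $d$-dimensional $\mathbb F_2$-space of subsets of $\mathcal E$. Call a $d$-element set $U\subseteq\mathcal E$ a \emph{transversal} if it meets every non-empty member of $\cZ$. There is exactly one transversal $U$ such that $U-u+e$ is not a transversal whenever $u\in U$, $e\notin U$, and $e<u$.
\end{lemma}

\begin{proof}
A set $U$ is a transversal exactly when restriction $\cZ\to\mathbb F_2^U$ is bijective. In that case, let $z_u\in\cZ$ satisfy $z_u\cap U=\{u\}$. It is the only non-empty member of $\cZ$ that avoids $U-u$, so $U-u+e$ is a transversal if and only if $e\in z_u$. The stated condition therefore says that $\min z_u=u$ for all $u\in U$. This means that the $z_u$ are the rows of a reduced row echelon form of $\cZ$, which exists and is unique.
\end{proof}

\section{Non-Crossing Annular Permutations and Corrections of All Orders}\label{s2}

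Throughout this section, $\gamma\in\PS_n$ has $r$ cycles. By (F1), a permutation is non-crossing and annular exactly when its graph $\Gamma$ is connected and has a single cycle. By Lemma \ref{lem:cut}, we can reach this situation by deleting edges. The task is to make the choice of edges unique through conditions that can be checked one string at a time.

\subsection{Corrections to the GUE and LUE Moments}\label{s2.1}

In the orientable case we mark $m+1$ links which, if all were cut, would leave a disk. We cut only the first $m$ of them. The last one remains as the first through string of the annulus.

\begin{definition}[Orientable annular classes]\label{def:or}
For $m\ge0$, let $\cS_m(\gamma)$ be the set of cut systems $S$ for $\gamma$ with $m+1$ links and $\#(\gamma_S)=1$. Write $u_s$ for the head of $s\in S$, and let $S^\circ$ be $S$ without the link of largest head. By Lemma \ref{lem:cut}, $\gamma_{S-s}$ has two cycles for each $s\in S$. Define
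\[
\NC_S(\gamma):=\left\{\pi\in\NC(\gamma_{S^\circ})\,\middle\vert\,
\begin{array}{l}S\subseteq\pi\text{ and, for all }s\in S\text{ and }a<u_s,\\
a\text{ and }\pi^{-1}(a)\text{ lie in the same cycle of }\gamma_{S-s}\end{array}\right\}.
\]
\end{definition}

The annulus $\gamma_{S^\circ}$ and the forbidden values of $\pi^{-1}(a)$ depend only on $\gamma$ and $S$. Some of these classes may be empty.

\begin{theorem}[Bijection for $\widehat a_g$ and $a_g$]\label{thm1}
Let $g\ge0$ and $m=2g+r-2\ge0$. Then
\[
\widehat a_g(\gamma)=\bigsqcup_{S\in\cS_m(\gamma)}\NC_S(\gamma).
\]
Restricting both sides to pairings gives the corresponding partition of $a_g(\gamma)$.
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(\pi,\gamma)$, and write $U$ for the set of heads of $S$.
\begin{enumerate}
\item Suppose that $S\in\cS_m(\gamma)$ and $S\subseteq\pi$. By Lemma \ref{lem:cut}, $\Gamma-U$ has one face, so it is connected. Restoring the edge $\max U$ gives a connected graph with two faces, which is planar if and only if its cycle rank is one. Thus $\pi\in\NC(\gamma_{S^\circ})$ if and only if $\Gamma-U$ is a spanning tree. In that case $\Gamma$ is connected, has $r$ faces, and has cycle rank $m+1=2g+r-1$. Hence $\NC_S(\gamma)\subseteq\widehat a_g(\gamma)$.

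\item Now fix $\pi\in\widehat a_g(\gamma)$. The cycle space of $\Gamma$ has dimension $m+1$, and its transversals are the complements of the spanning trees. A tree has one face, so each transversal $U$ gives an element $\{\pi^{-1}(u)\to u\mid u\in U\}$ of $\cS_m(\gamma)$. By step 1, the transversals thus correspond bijectively to the $S\in\cS_m(\gamma)$ with $S\subseteq\pi$ and $\pi\in\NC(\gamma_{S^\circ})$.

\item Take such an $S$ and a link $s\in S$. For $a\notin U$, the set $U-u_s+a$ is a transversal if and only if $a$ is not a bridge of the connected planar graph $\Gamma-(U-u_s)$. By (F3) and \eqref{eq:sides}, this holds exactly when $a$ and $\pi^{-1}(a)$ lie in different cycles of $\gamma_{S-s}$. For $a\in U-u_s$, they always lie in the same cycle, since $\gamma_{S-s}(\pi^{-1}(a))=a$.
\end{enumerate}
The last condition in Definition \ref{def:or} is therefore the condition of Lemma \ref{lem:ech}, and it holds for exactly one $S$.
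\end{proof}

\begin{example}
For $\gamma=1_8$, the genus two pairing $\pi=(1,5)(2,6)(3,7)(4,8)$ lies in the class of $S=\{5\to1,\,6\to2,\,7\to3,\,8\to4\}$. Its annulus is $\gamma_{S^\circ}=(1,7,3,4,5)(2,8,6)$. Three pairs of $\pi$ join neighbouring labels, and $(4,8)$ is the only through string.
\end{example}

\begin{remark}
For a pairing with $\gamma=1_n$ and $g=1$, we have $\gamma_{S^\circ}=1_n(u-1,v)$, where $(u,v)$ is the first pair involved in a crossing. This is the annulus of \cite[Prop.~6]{RMM}. The classes used there can overlap: $(1,5)(2,4)(3,6)$ satisfies their conditions for both $(u,v)=(1,5)$ and $(u,v)=(2,4)$. The classes in Theorem \ref{thm1} are disjoint, so their contributions can be added.
\end{remark}

\subsection{Corrections to the GOE and LOE Moments}\label{s2.2}

In the non-orientable case we cut the orientable double cover symmetrically, and we keep it connected. We first record the symmetry involved.

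If $\sigma$ and $\tau$ are pairings, each orbit of $\langle\sigma,\tau\rangle$ consists of two distinct cycles of $\sigma\tau$, which are exchanged by $\sigma$ and by $\tau$. Now let $\pi$ and $\eta$ be symmetric, and put $\tau_1=\pi\tau_0$ and $\tau_2=\eta\tau_0$. Then
\[
\pi=\tau_1\tau_0,\qquad \eta=\tau_2\tau_0,\qquad \eta\pi^{-1}=\tau_2\tau_1.
\]
It follows that $\tau_1$ is an orientation-reversing involution of $\Gamma=\Gamma(\pi,\eta)$ that fixes no edge, vertex, or face. It sends a face $C$ to the face $-C$. Thus $\Gamma$ is a double cover of the quotient graph $\overline\Gamma$, whose edges are the pairs of $\tau_1$.

A \emph{double link} is a pair $s=\{v\to u,\,-u\to-v\}$ with $u\ne-v$. We have $s\subseteq\pi$ exactly when its heads $\{u,-v\}$ form a pair of $\tau_1$. Suppose that a cut system $S$ for $\tg$ is a union of double links. Then $\tg_S$ is symmetric. Indeed, $S$ is contained in some symmetric $\pi$, and its set of heads is $\tau_1$-invariant. By Lemma \ref{lem:cut}, $\tau_1$ conjugates $\phi_S:=\tg_S\pi^{-1}$ to its inverse and preserves none of its cycles. Hence $\tg_S\tau_0=\phi_S\tau_1$ is a pairing.

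\begin{definition}[Non-orientable annular classes]\label{def:non}
Order $\pm[n]$ by $1\prec\cdots\prec n\prec-1\prec\cdots\prec-n$. For $m\ge0$, let $\cS_m^\delta(\gamma)$ be the set of cut systems $S$ for $\tg$ that consist of $m$ double links and satisfy $\#(\tg_S)=2$.

For a double link $s$ of $S$, let $u_s$ be the smaller of its heads. The symmetric permutation $\tg_{S-s}$ has two or four cycles. With $C$ the cycle containing $1$, put $X_s=C$ in the first case and $X_s=C\cup-C$ in the second. Define
\[
\NC^\delta_S(\gamma):=\left\{\pi\in\NC^\delta(\tg_S)\,\middle\vert\,
\begin{array}{l}S\subseteq\pi\text{ and, for all double links }s\text{ of }S\\
\text{and all }a\prec u_s,\ \ a\in X_s\iff\pi^{-1}(a)\in X_s\end{array}\right\}.
\]
\end{definition}

\begin{theorem}[Bijection for $\widehat b_k$ and $b_k$]\label{thm2}
Let $k\ge1$ and $m=k+r-2$. Then
\[
\widehat b_k(\gamma)=\bigsqcup_{S\in\cS^\delta_m(\gamma)}\NC^\delta_S(\gamma).
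\]
Restricting both sides to pairings gives the corresponding partition of $b_k(\gamma)$.
\end{theorem}

The proof replaces the cycle space by the subspace that defines the lift matroid of a signed graph \cite{Zas}.

\begin{proof}
Write $\Gamma=\Gamma(\pi,\tg)$. Let $U$ be the set of heads of $S$ and $\overline U$ its image in $\overline\Gamma$.
\begin{enumerate}
\item If $\pi\in\NC^\delta_S(\gamma)$, then $\Gamma-U$ is connected and planar with two faces, so it has as many edges as vertices. Hence $\Gamma$ is connected and $\chi(\pi,\tg)=2r-2m=4-2k$. Thus $\pi\in\widehat b_k(\gamma)$.

\item Now fix $\pi\in\widehat b_k(\gamma)$, so that $\overline\Gamma$ is connected with cycle rank $m+1$. The double cover defines a linear functional $\varepsilon$ on the cycle space of $\overline\Gamma$, which vanishes on a cycle exactly when the cycle has closed lifts. The preimage of a connected subgraph is connected if and only if $\varepsilon$ is non-zero on its cycle space. In particular $\cZ:=\ker\varepsilon$ has dimension $m$.

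\item Let $\overline U$ be any set of $m$ edges of $\overline\Gamma$, with preimage $U$. If $\overline\Gamma-\overline U$ has $j$ components, its cycle space has dimension $j$. The set $\overline U$ is a transversal of $\cZ$ if and only if $\varepsilon$ is injective on this space, that is, $j=1$ and $\varepsilon$ is non-zero on it. So $\overline U$ is a transversal if and only if $\Gamma-U$ is connected. In that case $\Gamma-U$ has cycle rank one, so it is planar with two faces. By Lemma \ref{lem:cut}, the transversals correspond bijectively to the $S\in\cS_m^\delta(\gamma)$ with $S\subseteq\pi$ and $\pi\in\NC^\delta(\tg_S)$.

\item Take such an $S$ and a double link $s$ of $S$. Let $\Gamma_s$ be $\Gamma-U$ with the two heads of $s$ restored. It is connected, it has $E-V=2$, and its faces are the cycles of $\tg_{S-s}$. We claim that, for each edge $a$ of $\Gamma_s$,
\begin{equation}\label{eq:exch}
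\Gamma_s-\{a,\tau_1(a)\}\text{ is connected}\iff\text{exactly one of }a,\ \pi^{-1}(a)\text{ is in }X_s.
\end{equation}
Let $F_1$ and $F_2$ be the faces containing $\pi^{-1}(a)$ and $a$. They are the two sides of $a$, and $-F_1,-F_2$ are the two sides of $\tau_1(a)$.

Suppose that $\Gamma_s$ has four faces, so that it is planar. The edges dual to $a$ and $\tau_1(a)$ form a forest if and only if $F_2\ne F_1$ and $F_2\ne-F_1$. This gives \eqref{eq:exch} by (F3).

Suppose that $\Gamma_s$ has two faces. The graph $\Gamma_s-\{a,\tau_1(a)\}$ has $E=V$. If $F_1=F_2$, it has four faces by (F2), so it is disconnected by (F1). If $F_1\ne F_2$, it has two faces by (F2). Were it disconnected, it would have two components with one face each, and $E-V$ would be odd on both. If $\tau_1$ preserves each component, then $E-V$ is even on each, because the action is free. If $\tau_1$ exchanges them, then $E-V=0$ on each. Both cases are impossible, which proves \eqref{eq:exch}.
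\end{enumerate}
Order the edges $\{a,\tau_1(a)\}$ of $\overline\Gamma$ by their smaller elements. If $a$ is a head of $S-s$, then $a$ and $\pi^{-1}(a)$ lie in the same cycle of $\tg_{S-s}$, so Definition \ref{def:non} imposes nothing on $a$. By step 3 and \eqref{eq:exch}, the remaining conditions are exactly those of Lemma \ref{lem:ech} for $\overline U$. They hold for exactly one $S$.
\end{proof}

\begin{example}
For $\gamma=1_6$, the pairing $\pi=(1,-2)(-1,2)(3,-4)(-3,4)(5,-6)(-5,6)$ has Euler genus three. Its double links are $\{-2\to1,\,-1\to2\}$ and $\{-4\to3,\,-3\to4\}$. Its annulus is
\[
\tg_S=(1,-6,-5,-4,3,-2)(2,-3,4,5,6,-1).
\]
\end{example}

\begin{remark}
Let $\gamma=1_n$. For $k=1$, the only cut system is empty, and we recover \cite[Prop.~5]{RMM}. For $k=2$ we have $X_s=[n]$, and the non-empty classes of pairings are those of \cite[Prop.~7]{RMM}, with the parameter $v$ there allowed to equal $n$.
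\end{remark}

Combining Proposition \ref{prop1} with the two theorems gives the following.

\begin{corollary}[Annular expansions]
Let $k\ge0$ and $m=k+r-2\ge0$. Omit the sums over $\cS_m(\gamma)$ below if $k$ is odd, and the sum over $\cS^\delta_m(\gamma)$ if $k=0$. Then
\begin{align*}
\kappa_k^{\rm LUE}(\gamma)&=\sum_{S\in\cS_m(\gamma)}\ \sum_{\pi\in\NC_S(\gamma)}c^{\#(\pi)},\\
\kappa_k^{\rm LOE}(\gamma)&=2^{r-1}\sum_{S\in\cS_m(\gamma)}\ \sum_{\pi\in\NC_S(\gamma)}c^{\#(\pi)}
+\sum_{S\in\cS^\delta_m(\gamma)}\ \sum_{\pi\in\NC^\delta_S(\gamma)}c^{\#(\pi)/2}.
\end{align*}
The formulas for the GUE and GOE are obtained by setting $c=1$ and keeping only the pairings.
\end{corollary}

Since $\pi$ is never changed, the theorems also restrict to any other subfamily. Examples are the bipartite pairings of \cite[\S3]{RMM} and the colour-preserving permutations that arise for words in independent matrices.

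\section{The Number of Cuts}\label{s3}

From now on $\gamma=1_n$. A transposition applied to $\gamma$ changes the number of black vertices of $\Gamma(\pi,\gamma)$ by one. Comparing cycle ranks shows that no $\pi$ can be made annular with fewer cuts than in Section \ref{s2}. We therefore allow any number of circles. We also allow arbitrary transpositions, so that the lower bounds do not depend on Definition \ref{def:cut}.

\begin{definition}[Cut number]
For $\pi\in\widehat a_g(1_n)$ and for $\pi\in\widehat b_k(1_n)$, respectively, put
\begin{align*}
\cut(\pi)&:=\min\left\{|\gamma'1_n^{-1}|\,\middle\vert\,\gamma'\in\PS_n,\ \pi\in\NC(\gamma')\right\},\\
\cut(\pi)&:=\min\left\{\tfrac12|\gamma'\widetilde1_n^{-1}|\,\middle\vert\,\gamma'\text{ symmetric},\ \pi\in\NC^\delta(\gamma')\right\}.
\end{align*}
Let $\cut(a_g)$ be the maximum of $\cut(\pi)$ over all $n$ and all $\pi\in a_g(1_n)$. Define $\cut(\widehat a_g)$, $\cut(b_k)$, and $\cut(\widehat b_k)$ in the same way.
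\end{definition}

The factor $\frac12$ counts a cut and its mirror image as one cut. With $k=2g$ in the orientable case, Theorems \ref{thm1} and \ref{thm2} show that all four maxima are at most $k-1$ for $k\ge1$.

\subsection{Cuts for the GOE, LOE, and LUE Moments}

\begin{theorem}[Exact cut numbers]\label{thm3}
For all $g,k\ge1$,
\[
\cut(\widehat a_g)=2g-1,\qquad \cut(b_k)=\cut(\widehat b_k)=k-1.
\]
\end{theorem}

\begin{proof}
Only the lower bounds remain to be proved.

\emph{The orientable case.} Let $n=4g$ and $\pi=1_n^{2g+1}$, which is an $n$-cycle. Then $\phi=1_n\pi^{-1}=\pi^{2g}$ is the antipodal pairing for the cyclic order $\pi$. Thus $\chi(\pi,1_n)=2-2g$.

Suppose that $\pi\in\NC(\gamma')$, and put $\rho=\pi\gamma'^{-1}$. Then $\#(\rho)+\#(\rho^{-1}\pi)=n+1$. By Biane's characterisation of this equality \cite{Bia}, the cycles of $\rho$ form a non-crossing partition for the cyclic order $\pi$, and each is traversed in that order.

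Suppose that $\rho(x)=\phi(x)$ and $\rho(y)=\phi(y)$, with $y\notin\{x,\phi(x)\}$. The diameters $\{x,\phi(x)\}$ and $\{y,\phi(y)\}$ cross, so they lie in one cycle of $\rho$. This cycle then has an element strictly between $x$ and $\rho(x)$, which is impossible. Hence $\gamma'1_n^{-1}=\rho^{-1}\phi$ has at most two fixed points, and so at most $2g+1$ cycles. Therefore $|\gamma'1_n^{-1}|\ge2g-1$.

\emph{The non-orientable case.} Let $n=4k$, and let $\pi$ be the product over $p=2,6,\ldots,4k-2$ of
\[
(p-1,p+2)(1-p,-p-2)(p,-p-1)(-p,p+1).
\]
Put $\tau_1=\pi\tau_0$ and $\phi=\widetilde1_n\pi^{-1}$. The cycles of $\phi$ are $(1,5,\ldots,4k-3)$, the $k$ cycles $B_p=(p,-p,p+2)$, and their images under $\tau_1$. Thus $\pi\in b_k(1_n)$.

Suppose that $\pi\in\NC^\delta(\gamma')$, and put $\phi'=\gamma'\pi^{-1}$ and $\sigma=\phi'\phi^{-1}=\gamma'\widetilde1_n^{-1}$. Consider an orbit $O$ of $\langle\tau_1,\phi,\phi'\rangle$. Let it contain $2\mu$ cycles of $\phi$ and $2\mu'$ cycles of $\phi'$, and put $d_O=\frac12\bigl|\sigma|_O\bigr|$. The group $\langle\phi,\phi'\rangle$ has either one orbit on $O$, or two orbits exchanged by $\tau_1$. On each of its orbits, Euler's formula gives $|\sigma|\ge\#(\phi)+\#(\phi')-2$. So $d_O\ge\mu+\mu'-1$ in the first case and $d_O\ge\mu+\mu'-2$ in the second.

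Call $O$ \emph{exceptional} if the second case holds and $\mu'=1$. We have shown that $d_O\ge\mu-1$ for exceptional orbits and $d_O\ge\mu$ for all others.

Suppose that an exceptional orbit contains $B_p$. Then $B_p$ and $\tau_1(B_p)$ lie in two black vertices of $\Gamma(\pi,\gamma')$ that are exchanged by $\tau_1$. These are joined through the white vertex $(p,-p-1)$, because $p\in B_p$ and $-p-1=\tau_1(-p)\in\tau_1(B_p)$. The graph $\Gamma(\pi,\gamma')$ lies on a sphere, whose quotient by $\tau_1$ is a real projective plane. Our path projects to a non-contractible cycle there, and different orbits give disjoint cycles. Any two non-contractible cycles in the projective plane meet. Hence at most one exceptional orbit contains any of the $B_p$, and $\frac12|\sigma|=\sum_Od_O\ge k-1$.
\end{proof}

\subsection{Cuts for the GUE Moments: The Upper Bound}\label{s3.2}

For orientable pairings of large genus, some cuts can always be saved.

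\begin{theorem}[Cut number for the GUE]\label{thm4}
There is an absolute constant $C$ such that, for all sufficiently large $k=2g$,
\[
-C\,\frac{k\log\log k}{(\log k)^2}\le\cut(a_g)-\left(k-\frac{k}{\log_2k}\right)\le C\,\frac{k(\log\log k)^2}{(\log k)^2}.
\]
\end{theorem}

For a pairing $\pi$, the white vertices of $\Gamma(\pi,\phi\pi)$ have degree two. Suppressing them gives a ribbon graph $K(\pi,\phi)$ whose vertices are the cycles of $\phi$ and whose edges are the pairs of $\pi$. With $\phi=1_n\pi$, we have
\begin{equation}\label{eq:cutK}
\cut(\pi)=\min\left\{|\phi'\phi^{-1}|\,\middle\vert\,K(\pi,\phi')\text{ is connected and planar}\right\}.
\end{equation}

To prove the upper bound, we find a planar subgraph of large cycle rank and cut the other edges. Repeatedly removing shortest cycles, as Erd\H os and P\'osa do \cite{EP}, uses up to about $2\log_2k$ vertices for each unit of cycle rank. This gives only half of the saving in \eqref{eq:intro}. We instead look for many paths of length about $\log_2k$ with common ends, as in the extremal theory of theta graphs \cite{FS}. The difficulty is that the paths must reach their two ends in opposite cyclic orders. To arrange this, we use the elementary bound for $0$--$1$ matrices that avoid a monotone pattern (cf.\ \cite{FH}) at a sequence of scales.

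Put
\[
L=\lceil\log_2(6k)\rceil,\qquad T=L+\lceil4(\log_2L)^2\rceil,\qquad \lambda=\frac{L(T+2)}{L-1},
\]
so that $\lambda=\log_2k+\mathrm O((\log\log k)^2)$.

\begin{lemma}[Small planar subgraphs]\label{lem:gadget}
Let $k$ be sufficiently large. Every non-empty cubic oriented ribbon graph with at most $2k$ vertices has a connected planar subgraph $P$ with $\beta(P)\ge1$ and at most $\lambda\beta(P)$ vertices.
\end{lemma}

\begin{proof}
Suppose that there is no such subgraph. Then every cycle has more than $T+1$ edges.

A \emph{$t$-walk} is a sequence $(x_0,\ldots,x_t)$ of directed edges in which $x_{j+1}$ starts where $x_j$ ends and is not the reverse of $x_j$. For $t\le T$, every $t$-walk is a path. Let $\omega_t(x,y)$ be the number of $t$-walks with $x_0=x$ and $x_t=y$. There are $D\le2^L$ directed edges and $D2^t$ $t$-walks. Every segment of a uniformly random walk is uniformly distributed.

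Let $I$ be the largest integer with $2^I<T$. For $0\le i\le I$, put
\[
t_i=T-2^i,\qquad Q_i=2L^{3(I-i)}.
\]
Call a $t_i$-walk \emph{rich} if $\omega_{t_i}(x_0,x_{t_i})\ge Q_i$, and \emph{poor} otherwise. Let $p_i$ be the proportion of $t_i$-walks that are poor.
\begin{enumerate}
\item There are at most $D^2Q_0$ poor $t_0$-walks. For large $k$ we have $T\le2L$ and $I\le\log_2L+1$, so
\[
p_0\le Q_0\,2^{L-T+1}\le4L^{3-\log_2L}\le L^{-2}.
\]
On the other hand, $t_I\le T/2$. Two different $t_I$-walks with the same ends would give a cycle with at most $T$ edges. Since $Q_I=2$, we have $p_I=1$.

\item Fix $i<I$, put $w=2^i$, and fix directed edges $x,y$. Note that $2w<T$. Form a matrix whose rows are the $w$-walks $(x_0,\ldots,x_w)$ starting with $x$ and whose columns are the $w$-walks $(x_{T-w},\ldots,x_T)$ ending with $y$. The corresponding entry is $\omega_{t_{i+1}}(x_w,x_{T-w})$, the number of $T$-walks with this beginning and ending.

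The edges $x_0,\ldots,x_{w-1}$ of all the rows form a tree. Order the rows by the order in which their last edges $x_w$ are met on going round this tree. Order the columns in the same way around the tree of their edges $x_{T-w+1},\ldots,x_T$, using the same direction of rotation.

\item Each antidiagonal of this matrix has fewer than $L$ non-zero entries. Otherwise, choose one $T$-walk for each of $L$ such entries. Suppose that two of them share a vertex $z$. If they differed both before and after $z$, they would contain two cycles of total length at most $2(T+1)$, which is impossible. So they agree up to $z$, or they agree from $z$ onwards.

The chosen walks lie in different rows and different columns. Their union $P$ therefore consists of two disjoint trees joined by the $L$ internally disjoint paths $(x_w,\ldots,x_{T-w})$. Along an antidiagonal the rows increase and the columns decrease. Contracting the two trees thus gives two vertices joined by $L$ paths in opposite cyclic orders, so $P$ is planar. It has $\beta(P)=L-1$ and at most $L(T+2)$ vertices, contrary to our assumption.

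\item The entries of the matrix sum to $\Omega=\omega_T(x,y)$. The sum of a row is $\omega_{t_i}(x_w,y)$, and the sum of a column is $\omega_{t_i}(x,x_{T-w})$. Keep only the rows and columns with sum at least $Q_i$. There are at most $\Omega/Q_i$ of each. The argument of step 3 applies equally to the antidiagonals of this submatrix, of which there are at most $2\Omega/Q_i$. So the submatrix has at most $2L\Omega/Q_i$ non-zero entries. Those that are smaller than $Q_{i+1}$ sum to at most
\[
2L\Omega\,Q_{i+1}/Q_i=2L^{-2}\Omega.
\]
\end{enumerate}
Now sum over $x$ and $y$. A uniformly random $T$-walk has probability at most $2L^{-2}$ of having both $(x_0,\ldots,x_{T-w})$ and $(x_w,\ldots,x_T)$ rich while $(x_w,\ldots,x_{T-w})$ is poor. Hence $p_{i+1}\le2p_i+2L^{-2}$. It follows that
\[
p_I\le2^I(p_0+2L^{-2})\le3T/L^2<1
\]
for large $k$, which contradicts step 1.
\end{proof}

\begin{lemma}[Large planar subgraphs]\label{lem:pack}
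Let $k$ be sufficiently large. An oriented ribbon graph with $V$ vertices, $E$ edges, maximum degree at most three, and cycle rank at most $k$ has a planar subgraph of cycle rank at least $(E-V)/\lambda$.
\end{lemma}

\begin{proof}
We use induction on $V$, the empty graph being trivial. We may delete a vertex of degree at most one, delete a component consisting of a single loop, or suppress any other vertex of degree two. None of these operations decreases $E-V$, and planar subgraphs of the new graph give planar subgraphs of the old one with the same cycle rank.

So assume that the graph is cubic. Then $V=2(E-V)\le2k$, and Lemma \ref{lem:gadget} gives a subgraph $P$, say with $p$ vertices. As $P$ has at least $p$ edges, at most $2p$ edges meet its vertices. Deleting these vertices therefore lowers $E-V$ by at most $p\le\lambda\beta(P)$. Apply the induction hypothesis to what remains, and take the disjoint union with $P$.
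\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm4}]
Let $\pi\in a_g(1_n)$ and $\phi=1_n\pi$, so that $K(\pi,\phi)$ is connected with cycle rank $k$. Expand each vertex of degree greater than three into a plane tree of \emph{new} edges, so that all degrees are at most three and contracting the new edges restores $K(\pi,\phi)$. By Lemma \ref{lem:pack}, the expanded graph has a planar subgraph of cycle rank $\rho\ge(k-1)/\lambda$. Add all missing vertices, and then add edges between different components one at a time. This gives a connected spanning planar subgraph $P$ of cycle rank $\rho$, which omits $k-\rho$ edges.

Treat the omitted edges in turn. If the edge is new, delete it. If it is old, detach one of its ends and place that end at a new vertex of degree one. The graph stays connected throughout, and contracting the remaining new edges gives a graph $K(\pi,\phi')$ at each stage. Each step splits one cycle of $\phi'$ into two intervals, which are non-empty by connectedness. So each step multiplies $\phi'$ by a transposition. The final graph is obtained from $P$ by adding pendant edges and contracting a forest, so it is planar. By \eqref{eq:cutK}, $\cut(\pi)\le k-(k-1)/\lambda$, which is the required bound.
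\end{proof}

\subsection{Cuts for the GUE Moments: The Lower Bound}

We take $K(\pi,\phi)$ to be a random cubic ribbon graph in the configuration model \cite{Bol} and use a first moment argument. Roughly speaking, there are $2^k$ candidate subgraphs, and one of cycle rank $\beta$ is planar with probability about $k^{-\beta}$. We must also control transpositions that merge vertices. Both estimates use the following bound, which comes from the tree--cotree decomposition \cite{Epp}.

\begin{lemma}[Counting by genus]\label{lem:count}
Let $\alpha\in\PS_q$. The number of $\alpha'\in\PS_q$ for which $\langle\alpha,\alpha'\rangle$ has $\nu$ orbits and
\[
\#(\alpha)+\#(\alpha')+\#(\alpha'\alpha^{-1})=q+2\nu-2h
\]
is at most $400^q\,q^{\#(\alpha)-\nu+2h}$.
\end{lemma}

\begin{proof}
First consider a connected oriented ribbon graph with $j$ edges and genus $h'$, rooted at a half-edge. Split its edges into a spanning tree, a set dual to a spanning tree of the dual graph, and $2h'$ remaining edges. The edges of the second kind are non-crossing chords in the single face of the subgraph formed by the others.

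Go round the tree from the root and record one of five symbols for each half-edge. The symbols are: opening or closing a tree edge, opening or closing a chord (in the order along that single face), and belonging to a remaining edge. This word and the pairing of the $4h'$ remaining half-edges determine the rooted graph. Since $2h'\le j$, there are at most $5^{2j}(2j)^{2h'}\le50^jj^{2h'}$ such graphs.

The pair $(\alpha^{-1},\alpha')$ gives the white and black vertices of a bipartite ribbon graph with $q$ labelled edges, $\nu$ components, and total genus $h$. Root each component at the white end of its smallest label, and order the components by these labels. There are at most $2^q\cdot4^q$ choices for their sizes and genera. Hence there are at most $400^qq^{2h}$ sequences of unlabelled rooted components.

It remains to recover the labels. The root of each component has the smallest label not used in earlier components. One label at a white vertex determines all the others at that vertex through $\alpha$. So it suffices to give one label for each of the $\#(\alpha)-\nu$ white vertices that carry no root.
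\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm4}]
Put $V=2k-2$, $E=3k-3$, and $n=2E=3V$. Fix $\phi\in\PS_n$ with $V$ cycles of length three, which we call \emph{triples}. Let $\pi$ be a uniformly random pairing of $[n]$. With a constant $C_2>0$ to be chosen, put
\[
\Delta=\frac{k}{\log_2k}+C_2\frac{k\log\log k}{(\log k)^2}.
\]
Call $\pi$ \emph{cheap} if $K(\pi,\phi')$ is connected and planar for some $\phi'$ with $d:=|\phi'\phi^{-1}|\le k-\Delta$. We bound the probability of this event. In steps 1 and 2, we fix a cheap $\pi$ and such a $\phi'$.

\begin{enumerate}
\item \emph{Merged vertices.} Let $R$ be the union of those orbits of $\langle\phi,\phi'\rangle$ that contain at least two triples. Suppose that $R$ consists of $\mu$ triples and $\mu-\ell$ orbits, so that $\mu\le2\ell$. Let $h$ be the total genus of the pair $(\phi,\phi')$ on $R$, as in Lemma \ref{lem:count}. Then $2h\le3\mu\le6\ell$.

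Let $d_R$ be the length of $\phi'\phi^{-1}$ on $R$. By the definition of $h$, the permutation $\phi'$ has $\mu+d_R-2\ell-2h$ cycles on $R$. It has at most $V-\mu+d-d_R$ cycles outside $R$. Hence the cycle rank $\beta=E-\#(\phi')+1$ of $K(\pi,\phi')$ satisfies
\[
\beta\ge k-d+2\ell+2h\ge\Delta+2\ell+2h.
\]
Since $2h\le6\ell$, we have $\ell+2h\le\frac78(2\ell+2h)$. Therefore
\begin{equation}\label{eq:slack}
\mu\le\beta\le3k,\qquad \beta-\ell-2h\ge\max(\Delta,\beta/8).
\end{equation}

\item \emph{The core.} Repeatedly delete the vertices of degree one from $K(\pi,\phi')$, together with their edges. The remaining \emph{core} is connected and planar, has cycle rank $\beta\ge2$, and has minimum degree at least two. It has at most $2\beta-2$ vertices of degree at least three.

A triple outside $R$ is a union of cycles of $\phi'$. So it contains either no half-edge of the core, or two or three half-edges that form a single vertex of the core. Let $Z$ be the set of core half-edges in those triples outside $R$ that contain exactly two. Let $Y$ be the set of all other core half-edges, and let $\alpha$ be the permutation that $\phi'$ induces on $Y$.

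Following paths through the degree-two vertices in $Z$ defines a pairing $\pi_Y$ of $Y$. The graph $K(\pi_Y,\alpha)$ is connected and planar with cycle rank $\beta$. With $q=|Y|$, we get
\begin{equation}\label{eq:q}
2\beta\le q\le3\mu+6\beta\le9\beta,\qquad \#(\alpha)=q/2-\beta+1.
\end{equation}
We now take a union bound over all possible $(Y,\alpha,Z)$.

\item \emph{Choosing $Y$ and $\alpha$.} Fix $\beta,\mu,\ell,h$, for which there are $\mathrm O(k^4)$ choices. Put $\Lambda=(6k/\beta)^\beta$, so that $\Lambda\ge2^\beta$. With $x=\beta/(6k)$, the number of subsets of $[n]$ with at most $9\beta$ elements is at most
\[
x^{-9\beta}(1+x)^n\le\Lambda^9e^\beta.
\]
This bounds the choices of both $R$ and $Y$. By Lemma \ref{lem:count}, there are at most $400^{3\mu}(6k)^{\ell+2h}$ choices for $\phi'|_R$. There are at most $2^{2\beta}$ choices for the cyclic orders on the triples in $Y\setminus R$. So there are at most $\Lambda^{\mathrm O(1)}k^{\ell+2h}$ pairs $(Y,\alpha)$.

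\item \emph{Planarity.} Fix $(Y,\alpha,Z)$ satisfying \eqref{eq:q}, and condition on the event that $\pi$ preserves $Y\cup Z$. The law of $\pi$ is then invariant under conjugation by $\PS_Y$, so $\pi_Y$ is a uniformly random pairing of $Y$. We have $(q-1)!!\ge(q/2)!\ge(q/(2e))^{q/2}$. By Lemma \ref{lem:count} and \eqref{eq:q}, the conditional probability that $K(\pi_Y,\alpha)$ is connected and planar is at most
\[
\frac{400^q\,q^{\#(\alpha)-1}}{(q-1)!!}\le400^q(2e)^{q/2}q^{-\beta}\le\Lambda^{\mathrm O(1)}k^{-\beta}.
\]

\item \emph{Summing over $Z$.} Fix $Y$. Every candidate $Z$ is disjoint from $Y$ and meets each triple in an even number of elements. If $\pi$ preserves $Y\cup Z$ for two candidates, their symmetric difference is thus an element of the cycle space of $K(\pi,\phi)$. So at most $2^{k-1+j(\pi)}$ candidates have this property, where $j(\pi)$ is the number of components of $K(\pi,\phi)$.

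Now $2^{j(\pi)}$ is the number of $\pi$-invariant unions of triples. Therefore
\[
\E\,2^{j(\pi)}=\sum_{i\text{ even}}\binom Vi\frac{\binom{E}{3i/2}}{\binom{2E}{3i}}
\le\sum_{i\text{ even}}\frac{\binom Vi}{\binom E{3i/2}}\le V+1.
\]
Here we used $\binom{2E}{3i}\ge\binom E{3i/2}^2$ and $\binom{V+V/2}{i+i/2}\ge\binom Vi$. Hence
\[
\sum_Z\mathbb P(\pi\text{ preserves }Y\cup Z)\le k2^k.
\]
\end{enumerate}

Combining steps 3--5 with \eqref{eq:slack}, there is an absolute constant $C_0>0$ such that
\[
\mathbb P(\pi\text{ is cheap})\le\mathrm O(k^5)\max_{1\le\beta\le3k}2^k\Lambda^{C_0}k^{-\max(\Delta,\beta/8)}.
\]
We always have $\log\Lambda\le3k$. Put $C_1=8(3C_0+2)$. If $\beta\ge C_1k/\log k$, the term in the maximum is at most $e^{-k}$. Otherwise $\log\Lambda\le C_1k\log\log k/\log k$ for large $k$, while
\[
2^kk^{-\Delta}=\exp(-C_2k\log\log k/\log k).
\]
Taking $C_2=C_0C_1+1$, we obtain $\mathbb P(\pi\text{ is cheap})\le e^{-k/\log k}$ for large $k$.

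Finally, we need $K(\pi,\phi)$ to have a single face. By Walsh and Lehman \cite{WL} (see also \cite{Cha}), there are
\[
\frac{2\,(6g-3)!}{12^g\,g!\,(3g-2)!}
\]
rooted cubic one-face maps of genus $g$. Rooting at the half-edge $1$, each of them arises from $3^{V-1}(V-1)!$ pairings. So $\phi\pi$ is an $n$-cycle with probability
\[
\frac{2\,(6g-3)!\;3^{4g-3}\,(4g-3)!}{12^g\,g!\,(3g-2)!\,(12g-7)!!}.
\]
In Stirling's formula for the logarithm of this ratio, the terms of order $g\log g$ and $g$ cancel. The probability is therefore at least $k^{-\mathrm O(1)}$, which exceeds $e^{-k/\log k}$ for large $k$. Hence some $\pi$ is not cheap and makes $\phi\pi$ an $n$-cycle. After relabelling so that $\phi\pi=1_n$, we have $\pi\in a_g(1_n)$, and $\cut(\pi)>k-\Delta$ by \eqref{eq:cutK}.
\end{proof}

\begin{remark}
The proof shows that the lower bound holds for a proportion tending to one of the genus $g$ pairings in which every cycle of $1_n\pi$ has length three. It also shows that one cut per handle is insufficient for pairings in every sufficiently large genus. For permutations, Theorem \ref{thm3} shows this in every genus $g\ge2$.
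\end{remark}

\end{document}
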